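# Beyond Full Capacity: Convex Learning for Restricted Text Generation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex learning trains a text generation model on a convex function of its log-likelihood. Shao et al. (2023) showed that this sharpens the optimal distribution, provided that the model can represent every distribution. Non-autoregressive models, on which the method works best, do not meet this condition. In this paper, we establish sharpening without it. For every model class closed under temperature scaling, the optimum of convex learning has no more entropy than the maximum likelihood solution. For non-autoregressive models, the exact sharpening theorem is false, and we determine the error with which it holds. For a fixed vocabulary and exponent, every data distribution on sequences of length $T$, and every $n$, convex learning reduces the total probability of the $n$ most probable outputs by at most $\tilde O(T^{-1/4})$. The exponent $1/4$ is optimal. The single-crossing property holds with error $\tilde O(1/\sigma)$, where $\sigma^2$ is the variance of the log-probability under the maximum likelihood model. This order is also attained.

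## 1 Introduction

Closed-ended text generation tasks, such as translation and summarization, ask for one good output. Maximum likelihood estimation (MLE) instead trains a model to cover all acceptable outputs. To narrow this gap, Shao, Ma, Zhang and Feng [1] composed the training criterion with an increasing convex function. Their main theorem says that the new optimum crosses the old one once: probability rises on the most likely samples and falls on the others. As a result, the entropy does not increase, and the total probability of the top $n$ samples does not decrease.

That theorem optimizes over all distributions. However, the largest gains reported in [1] concern non-autoregressive (NAR) models [2], which represent only product distributions and generally cannot fit the data [3]. The proof moves probability between two samples while fixing all the others, and a product distribution cannot make this move.

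Related results leave the question open. Gushchin et al. [4] give a variational description of the factorized optimum under a power loss, but this description does not by itself compare the probabilities of the most likely outputs. In portfolio theory, the analogous comparison holds in complete markets and can break down once the attainable payoffs are restricted [5, 6].

In this paper, we determine how much of the sharpening theorem holds under limited capacity.

- The entropy conclusion holds exactly in every class closed under temperature scaling. It extends, with a matching notion of entropy, to base criteria that need not be concave (Theorem 1).
- For NAR models, every strict decrease in entropy between two positive token distributions is realized by some data distribution and some convex loss. The other exact conclusions therefore fail (Theorem 2).
- Our main result restores both of these conclusions, up to an explicit error, for the length-normalized loss used in practice. It makes no assumption on the data (Theorem 3).
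- The errors are optimal up to logarithmic factors. For the top-$n$ probability, the worst-case rate is $T^{-1/4}$ (Theorem 4).

## 2 Preliminaries

### 2.1 Convex-composition Loss

We fix the input context and omit it from the notation. Let $P$ be the data distribution on a finite sample space. An increasing criterion $g$ and an increasing convex function $f$ define two losses for a model distribution $r$:
$$\mathcal L_g(r)=-\mathbb E_P[g(r(X))],\qquad \mathcal L_{fg}(r)=-\mathbb E_P[f(g(r(X)))].$$
MLE corresponds to $g=\log$.

Suppose that $g$ is concave, that $p$ and $q$ minimize $\mathcal L_g$ and $\mathcal L_{fg}$ over *all* distributions, and that $P(x_1)>P(x_2)>\cdots$. Theorem 3 of [1] gives an index $m$ such that
$$q(x_i)\ge p(x_i)\quad(i<m),\qquad q(x_i)\le p(x_i)\quad(i\ge m).\tag{1}$$
Its corollaries are $H(q)\le H(p)$, where $H$ is the Shannon entropy, and
$$\sum_{i\le n}q^\downarrow_i\ge\sum_{i\le n}p^\downarrow_i\quad\text{for all }n.\tag{2}$$
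Here $r^\downarrow_1\ge r^\downarrow_2\ge\cdots$ are the sorted probabilities of $r$. Relation (2) says that $q$ *majorizes* $p$. Both optima follow the order of the data [1, Theorem 1], so (1) is also a statement about $q^\downarrow$ and $p^\downarrow$.

### 2.2 Non-autoregressive Models

An NAR model for sequences of length $T$ over $V$ tokens is a product $r(x)=\prod_t r_t(x_t)$. Its unique MLE solution is the product of the marginals of $P$ [3]. With length normalization, its convex-composition loss is
$$-\mathbb E_P\Big[f\Big(\tfrac1T\log r(X)\Big)\Big].\tag{3}$$
The main experiments in [1] use $f(z)=e^{kz}$.

For $X\sim r$, write $Y_r=-\log r(X)$. Its mean is $H(r)$, and we denote its standard deviation by $\sigma(r)$. For fixed $V$, every product distribution has $\sigma(r)=O(\sqrt T)$.

## 3 Approach

We first prove an entropy inequality for general model classes. We then show that it is the limit of exact sharpening for NAR models. Finally, we recover (1) and (2) in quantitative form. All proofs are in Appendix A.

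### 3.1 General Learning Framework

Let $g$ be continuously differentiable on $(0,1]$ with $g'>0$. Let $f$ be differentiable and convex on the range of $g$, with $f'>0$. Values at probability zero are defined as limits and may be $-\infty$.

For $\beta$ near 1, the *tempered* distribution $r^{[\beta]}$ has the same support as $r$ and satisfies
$$g(r^{[\beta]}(x))=\beta\,g(r(x))-\text{const}$$
on that support. For $g=\log$, this is the usual scaling $r^{[\beta]}\propto r^\beta$. We call $r$ *temperature-stationary* for a loss if the derivative of the loss along this curve vanishes at $\beta=1$.

**Assumption 1 (Closure under Tempering).** Whenever the model class contains $r$, it contains $r^{[\beta]}$ for all $\beta$ near 1.

Under this assumption, every optimum with finite loss is temperature-stationary. For $g=\log$, the assumption holds for NAR models, conditional random fields, and energy-based models with a linear last layer.

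With sums over the support of $r$, define
$$S_g(r)=\frac{\sum_x g(r(x))/g'(r(x))}{\sum_x1/g'(r(x))},\qquad H_g(r)=-\log g^{-1}(S_g(r)).$$
For $g=\log$ or $g=\frac1T\log$, the quantity $H_g$ is the Shannon entropy. For $g(x)=x^\alpha$ with $0<\alpha<1$, it is the Rényi entropy of order $1-\alpha$.

**Theorem 1.** *Let $p$ be positive on the support of $P$ and temperature-stationary for $\mathcal L_g$. Let $q$ be temperature-stationary for $\mathcal L_{fg}$, with $\mathcal L_{fg}(q)\le\mathcal L_{fg}(p)$. Then*
$$H_g(q)\le H_g(p),$$
*with equality only if $\mathcal L_g(q)=\mathcal L_g(p)$.*

**Corollary 1.** *Let $g=\log$ and let Assumption 1 hold. Every minimizer of $\mathcal L_{fg}$ either is an MLE solution or has strictly smaller Shannon entropy than every MLE solution of finite loss.*

**Corollary 2.** *In the same setting, let $q_k$ be an optimum for $f(z)=e^{kz}$. If $0<k<k'$ and some model has finite MLE loss, then $H(q_{k'})\le H(q_k)$.*

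Theorem 1 does not require global optimality. It applies to MLE pre-training followed by descent on the convex-composition loss, provided that each stage ends at a stationary point.

The argument also covers softmax networks, autoregressive or not, whose parameters are shared across contexts. Tempering then means multiplying all logits by $\beta$. Let $Z$ be the length-normalized log-probability of a training pair, and let $e$ be the mean entropy of the token predictions along that pair. The conclusion becomes
$$\frac{\mathbb E[f'(Z_q)\,e_q]}{\mathbb E[f'(Z_q)]}\le\mathbb E[e_p].\tag{4}$$

### 3.2 Exact Sharpening of Non-autoregressive Models

A decrease in entropy is much weaker than majorization. The next theorem shows that, for NAR models, it is the only exact relation between the two token distributions.

**Theorem 2.** *Let $a\ne b$ be positive distributions on the vocabulary. The following statements are equivalent.*

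1. *For some $T$, $P$ and $f$, the MLE solution is $b^{\otimes T}$, and $a^{\otimes T}$ minimizes (3) over NAR models.*
2. *$H(a)<H(b)$.*

*If they hold, $T$ can be any sufficiently large integer, $f$ can be exponential, and the minimizer can be made unique.*

### 3.3 Quantitative Sharpening of Non-autoregressive Models

The exponent used for Theorem 2 grows with $T$. In practice it is a fixed hyperparameter, which we express as follows.

**Assumption 2 (Bounded Convexity).** The function $f$ is twice continuously differentiable on $(-\infty,0]$, with $f'>0$ and $0\le f''\le kf'$ for a constant $k>0$.

This includes $f(z)=e^{kz}$ for every $k>0$. We do not assume that the optimization problem is convex or that its optimum is unique. For a set $I$ of ranks, write $r^\downarrow(I)=\sum_{i\in I}r_i^\downarrow$.

**Theorem 3.** *Under Assumption 2, there is a constant $C=C(V,k)$ with the following property. Let $T\ge3$, put $\ell=C(\log T)^C$, and let $P$ be any distribution on sequences of length $T$. Let $p$ be the MLE solution and $q$ any minimizer of (3) over NAR models.*

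1. *There is a positive integer $m$ such that, for every interval $I$ of ranks,*
$$q^\downarrow(I)\ge p^\downarrow(I)-\frac{\ell}{\sigma(p)}\ \text{ if }I\subset[1,m),\qquad q^\downarrow(I)\le p^\downarrow(I)+\frac{\ell}{\sigma(p)}\ \text{ if }I\subset[m,\infty).$$
2. *For every $n$,*
$$\sum_{i\le n}q_i^\downarrow\ \ge\ \sum_{i\le n}p_i^\downarrow-\frac{\ell}{\max\{T^{1/4},\,\sigma(p)\}}.$$

Without the error terms, these statements are (1) and (2), with each model sorted in its own order. If a constant fraction of the positions have $\sigma(p_t)$ bounded below, both errors are $\tilde O(T^{-1/2})$. The error in part 2 tends to zero uniformly over the data, whatever the dependence between tokens and however small their probabilities.

The proof starts from the fact that $q$ is the MLE solution for a reweighted data distribution. We show that the entropy decrease controls the size of this reweighting. A Gaussian approximation then suffices when $\sigma(p)$ is large. When $\sigma(p)$ is small, we treat high-variance positions, rare tokens and nearly tied tokens separately.

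## 4 Examples

### 4.1 Effects of Convexity on the Most Probable Output

Take $a=(0.49,0.49,0.02)$ and $b=(0.6,0.2,0.2)$. Their entropies are about $0.78$ and $0.95$. By Theorem 2, convex learning can reduce the probability of the most likely output from $0.6^T$ to $0.49^T$. Both (1) and (2) then fail at the first rank.

### 4.2 Effects of Convexity in the Worst Case

Exact sharpening also fails with two tokens and $k=1$, by an amount that matches Theorem 3.

**Theorem 4.** *Let $V=2$ and $f(z)=e^z$. There is a constant $c>0$ such that the following holds for all large $T$ and every multiple $n$ of 3 in $[\sqrt T,T/2]$. For some $P$, the minimizer $q$ of (3) is unique, $\sigma(p)=\Theta(\sqrt n)$, and*
$$\max_j\sum_{i\le j}(p_i^\downarrow-q_i^\downarrow)\ge\frac c{\sqrt n}.$$

Part 1 of Theorem 3 with any error implies (2) with the same error. Thus both errors are optimal, up to logarithms, for $\sigma(p)$ of any order between $T^{1/4}$ and $T^{1/2}$. Taking $n\approx\sqrt T$ shows that the uniform exponent $1/4$ cannot be improved.

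In this example, a hidden sign slightly changes the likelihood of the first $n$ tokens and determines all the remaining tokens. Convex learning reweights the two signs. It thereby sharpens the first block a little and erases the MLE solution's preference in the second block.

## 5 Related Work

**Alternative Loss Functions** Power losses appear as $L_q$-likelihood [7], $\alpha$-loss [8] and the Tsallis loss continuum [9]. Their unrestricted optimum is a tempered data distribution [8, 9]. Tilted risk minimization [10] gives monotonicity results for the entropy of the sample weights, whereas our results concern the model distribution.

**Loss Functions for NAR Models** Huang et al. [3] interpret NAR objectives as MLE on a proxy distribution. The closest later work is that of Gushchin et al. [4]. Building on an identity of Lapidoth and Pfister [11], they show that the factorized power-loss optimum fits the marginals of a variationally selected target. For power losses, the marginal identity in our Lemma 1 is therefore known, and the entropy monotonicity for product models can be derived from that description. To our knowledge, Theorem 1 for general losses and classes, and Theorems 2–4, are new.

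**Temperature Scaling** A temperature-calibrated MLE model has entropy equal to its cross-entropy [12, 13]. This identity is the starting point of Theorem 1. The general tempering curve and the weights in $S_g$ come from Naudts' deformed exponential families and escort distributions [14].

**Risk Aversion and Majorization** A counterpart of (1) appears in the comparison of optimal portfolios [5, 6]. Beiglböck et al. [6] break that comparison by adding a rare event, and Theorem 2 uses a rare mixture component in the same spirit. Its conclusion resembles the result of Müller and Pastena [15], in which correlations reduce majorization to an entropy comparison. Gaussian approximation of the log-probability is a standard tool for approximate majorization of independent copies [16]. Theorem 3 requires estimates that are uniform over non-identical and degenerate factors.

## 6 Conclusion

We extended the sharpening theory of convex learning to models that cannot fit the data. The entropy inequality holds in every class closed under tempering. For NAR models, single crossing and majorization hold with errors whose worst-case order is determined up to logarithms. These bounds concern population optima and are asymptotic in the sequence length. We have not optimized their dependence on $V$ and $k$.

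## A Proofs

### A.1 Proof of Theorem 1

If $r$ is not a point mass, the implicit function theorem gives the tempering curve near $\beta=1$. Differentiating $\sum_x r^{[\beta]}(x)=1$ shows that
$$\frac d{d\beta}\,g(r^{[\beta]}(x))\Big|_{\beta=1}=g(r(x))-S_g(r).$$
For a point mass, both sides are zero. Put $Z=g(q(X))$ and $S=S_g(q)$. The two stationarity conditions are
$$\mathbb E_P[g(p(X))]=S_g(p),\qquad \mathbb E_P[f'(Z)(Z-S);\ q(X)>0]=0.\tag{5}$$

Where $q(X)>0$, convexity gives $f(S)\ge f(Z)+f'(Z)(S-Z)$. Where $q(X)=0$, we have $f(S)>f(Z)$. Taking expectations, and then using the loss comparison and Jensen's inequality, we obtain
$$f(S_g(q))\ge\mathbb E_P f(Z)\ge\mathbb E_P f(g(p(X)))\ge f(S_g(p)).\tag{6}$$
Hence $H_g(q)\le H_g(p)$.

If equality holds, $q$ is positive on the support of $P$, and the tangent inequality is an equality there. This forces $f'(Z)=f'(S)$ almost surely. By (5), $\mathbb E_PZ=S=S_g(p)$, so $\mathcal L_g(q)=\mathcal L_g(p)$. ∎

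Corollary 1 follows immediately. For (4), scaling the logits gives $dZ/d\beta=Z+e$ at $\beta=1$. Thus (5) holds with $S_g(q)$ and $S_g(p)$ replaced by the negatives of the two sides of (4), and (6) applies unchanged.

**Proof of Corollary 2.** The function $\Lambda_r(k)=\log\mathbb E_P[r(X)^k]$ is convex, and (5) gives $\Lambda_{q_k}'(k)=-H(q_k)$. Therefore
$$\Lambda_{q_{k'}}(k')\ge\Lambda_{q_k}(k')\ge\Lambda_{q_k}(k)-(k'-k)H(q_k).$$
Adding the same inequality with $k$ and $k'$ exchanged gives $(k'-k)(H(q_k)-H(q_{k'}))\ge0$. ∎

### A.2 Proof of Theorem 2

Statement 1 implies statement 2 by Corollary 1, since the MLE solution is unique.

Conversely, let $H(a)<H(b)$. For $0<\alpha<1$, let $\|\cdot\|$ be the $\ell^{1/(1-\alpha)}$ norm, and let $\tilde a$ be the distribution proportional to $a^{1-\alpha}$. For token distributions $u$ and $s$, Hölder's inequality gives $\langle u,s^\alpha\rangle\le\|u\|$. When $u=\tilde a$, equality holds exactly at $s=a$.

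As $\alpha\to0$, we have $-\alpha^{-1}\log\|\tilde a\|\to H(a)$ and $-\alpha^{-1}\log\|b\|\to H(b)$. Fix $\alpha$ with $\|\tilde a\|>\|b\|$. Then fix $\gamma>0$ so small that $b_+=b+\gamma(b-\tilde a)$ is positive and $\|b_+\|<\|\tilde a\|$. For small $\delta>0$, put
$$a_\delta=\tilde a-\delta(b-\tilde a),\qquad P=\frac{(1+\delta)\,b_+^{\otimes T}+\gamma\,a_\delta^{\otimes T}}{1+\gamma+\delta}.$$
Every marginal of $P$ equals $b$. Take $f(z)=e^{\alpha Tz}$, and define
$$F(s)=(1+\delta)\langle b_+,s^\alpha\rangle^T+\gamma\langle a_\delta,s^\alpha\rangle^T.$$
By Hölder's inequality, every product $r$ satisfies
$$(1+\gamma+\delta)\,\mathbb E_P[r(X)^\alpha]\le\prod_tF(r_t)^{1/T},$$
with equality when all its factors agree. It therefore suffices to make $a$ the unique maximizer of $F$.

Differentiation shows that $a$ is a critical point of $F$ on the simplex if
$$(1+\delta)(1+\gamma)\langle b_+,a^\alpha\rangle^{T-1}=\gamma\delta\,\langle a_\delta,a^\alpha\rangle^{T-1}.$$
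The left side is larger at $\delta=0$. Since $\langle b_+,a^\alpha\rangle<\langle\tilde a,a^\alpha\rangle$, the right side is larger at $\delta=1/T$ for large $T$. Choose a solution $\delta\in(0,1/T)$.

As $T\to\infty$, the function $F^{1/T}$ converges uniformly to $\max\{\langle b_+,s^\alpha\rangle,\langle\tilde a,s^\alpha\rangle\}$, whose unique maximizer is $a$. Thus all maximizers of $F$ eventually lie in any fixed ball around $a$. On a sufficiently small ball, the ratio of the first term of $F$ to the second is exponentially small, together with its first two derivatives. There $F^{1/T}$ converges in $C^2$ to $\langle\tilde a,s^\alpha\rangle$, whose Hessian is negative definite. So $F^{1/T}$ is eventually strictly concave on this ball, and its critical point $a$ is the unique global maximizer. ∎

### A.3 Proof of Theorem 3

Constants depend only on $V$ and $k$. We write $A\lesssim B$, or $A\le\tilde O(B)$, when $A\le C(\log T)^CB$. We may assume that $T$ is large. Put
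$$\Delta=H(p)-H(q)\ge0,\qquad Z=\tfrac1T\log q(X),\qquad L=4\log T.$$
We use the convention $f'(-\infty)=0$.

**Lemma 1.** *Let $R(x)\propto P(x)f'(Z(x))$ and $h=\|\sqrt P-\sqrt R\|_2$. Then $R$ has marginals $q_t$, and $h^2\le4k\Delta/T$.*

*Proof.* The distribution $R$ is well defined, since an optimal $q$ cannot vanish on the whole support of $P$. Multiply $q_t$ by $e^{\varepsilon u}$ and renormalize. Stationarity at $\varepsilon=0$ gives $\mathbb E_Ru(X_t)=\mathbb E_{q_t}u$ for every function $u$, which proves the first claim.

Let $z_0=-H(q)/T$ and $w(z)=f'(z)/f'(z_0)$. Define
$$B(z)=f(z_0)-f(z)-f'(z)(z_0-z),$$
with the last term omitted at $z=-\infty$. By (5) and (6),
$$\mathbb E_PB(Z)\le f(z_0)-f(z_0-\Delta/T)\le f'(z_0)\Delta/T.$$
Assumption 2 gives $|z_0-u|\ge|\log w(u)|/k$. Hence, with $w=w(z)$,
$$B(z)=\int_z^{z_0}f''(u)(z_0-u)\,du\ge\frac{f'(z_0)}k(w\log w-w+1)\ge\frac{f'(z_0)}k(\sqrt w-1)^2.$$
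The final bound also holds at $z=-\infty$, by integrating $f'(u)\ge f'(z_0)e^{-k(z_0-u)}$ over $u\le z_0$. Thus $\|\sqrt{wP}-\sqrt P\|_2^2\le k\Delta/T$. Since $\sqrt R$ is the unit vector nearest to $\sqrt{wP}$, the triangle inequality finishes the proof. ∎

In particular, $\|\sqrt{p_t}-\sqrt{q_t}\|_2\le h$, and the total variation distance between $p_t$ and $q_t$ is at most $h$.

We use the following coupling theorem of Zaitsev [17], as stated in [18, (1.1)]. Let $\Sigma$ be a sum of independent centered variables, each bounded by $L$ in absolute value. For every $\delta>0$, it can be coupled with a standard normal $\zeta$ so that
$$\Pr\big(|\Sigma-\sqrt{\operatorname{Var}\Sigma}\,\zeta|>\delta\big)\le C_1e^{-C_2\delta/L},$$
where $C_1,C_2>0$ are universal.

**Lemma 2.** *(a) For every product $r$, there is a coupling with $|Y_r-H(r)-\sigma(r)\zeta|\lesssim1$ outside an event of probability $O(1/T)$.*

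*(b) We have $|\sigma(p_t)-\sigma(q_t)|\lesssim h+1/T$ and $|\sigma(p)-\sigma(q)|\lesssim1+\sqrt\Delta$.*

*Proof.* Each summand $-\log r_t(X_t)$ exceeds $u$ with probability at most $Ve^{-u}$. Truncating all summands at $L$ changes $Y_r$ with probability $O(T^{-3})$, and changes its mean and standard deviation by $O(1/T)$. The coupling theorem with $\delta=O(L^2)$ gives (a).

For (b), observe that
$$\sigma(r_t)=\min_{0\le c\le\log V}\|\psi_c(\sqrt{r_t})\|_2,\qquad\psi_c(x)=x(-2\log x-c).$$
The function $\psi_c$ is $O(L)$-Lipschitz on $[1/T,1]$ and is $O(L/T)$ on $[0,1/T]$. This proves the first bound. The second follows from $\sigma(r)^2=\sum_t\sigma(r_t)^2$, Minkowski's inequality and Lemma 1. ∎

Glue the couplings for $p$ and $q$ along the same $\zeta$. Outside an event of probability $O(1/T)$,
$$Y_q-Y_p\le-\Delta+\tilde O(1+\sqrt\Delta).\tag{7}$$
The same bound holds for the difference of the two Gaussian approximations. Its right side is at most $\tilde O(1)$.

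#### A.3.1 Single Crossing

Let $N_r$ be the rank of a sample from $r$. Since $i\,r_i^\downarrow\le1$, we have $\log N_r\le Y_r$. The ranks with $i\,r_i^\downarrow\le T^{-2}$ have total probability at most $T^{-2}(1+T\log V)$. Therefore Lemma 2(a) also holds with $\log N_r$ in place of $Y_r$.

We may assume that $\sigma(p)$ exceeds a sufficiently large power of $\log T$, since part 1 is otherwise trivial.

Suppose first that $\sigma(q)<\sigma(p)/2$. Lemma 2(b) gives $\sigma(p)^2\lesssim\Delta$. For $m=\lceil e^{H(q)+\Delta/2}\rceil$, both $\Pr(N_q\ge m)$ and $\Pr(N_p<m)$ are then $O(1/T)$. This proves the claim in this case.

Now suppose that $\sigma(q)\ge\sigma(p)/2$, and put
$$\Psi(y)=\Pr(H(q)+\sigma(q)\zeta\le y)-\Pr(H(p)+\sigma(p)\zeta\le y).$$
Both Gaussian densities are $O(1/\sigma(p))$. So $\sum_{i\le n}(q_i^\downarrow-p_i^\downarrow)$ is within $\tilde O(1/\sigma(p))$ of $\Psi(\log n)$, and (7) gives $\Psi\ge-\tilde O(1/\sigma(p))$.

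Two distinct Gaussian densities agree at no more than two points. Since $\Psi$ vanishes at $\pm\infty$, its positive part $\Psi_+$ is unimodal. The partial sums are thus uniformly within $\tilde O(1/\sigma(p))$ of the unimodal sequence $\Psi_+(\log n)$, $n\ge0$. Let $m-1$ be a peak of this sequence. Taking differences of partial sums proves part 1.

#### A.3.2 Cumulative Probability

Apply part 1 to $[1,n]$ if $n<m$, and to its complement otherwise. This gives part 2 with error $\tilde O(1/\sigma(p))$. It remains to obtain the error $\tilde O(T^{-1/4})$ when $\sigma(p)\le T^{1/4}/\log^2T$.

**Step 1: Reduction.** Let $U$ be an independent standard exponential variable, and define
$$F_r(y)=\sum_x(r(x)-e^{-y})_+=\mathbb E(1-e^{Y_r-y})_+=\Pr(Y_r+U\le y).$$
Since $\sum_{i\le n}r_i^\downarrow=\inf_y\{ne^{-y}+F_r(y)\}$, it suffices to show that
$$\sup_y\,(F_p(y)-F_q(y))\lesssim T^{-1/4}.\tag{8}$$

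If $\Delta$ exceeds a suitable power of $\log T$, then (7) gives $Y_q\le Y_p$ with probability $1-O(1/T)$, and (8) follows. So assume $\Delta\lesssim1$. Put
$$\sigma=\max\{1,\sigma(q)\},\qquad\lambda=\sigma T^{-1/4},\qquad\sigma_t=\sigma(q_t).$$
By Lemmas 1 and 2(b),
$$h\lesssim T^{-1/2},\qquad T^{-1/4}\le\lambda\le1/\log T.$$
We will use the elementary estimate
$$\int_x^{x'}(1+\log(1/u))^2\,du\lesssim x'-x+T^{-2}\qquad(0\le x\le x'\le1).\tag{9}$$

**Step 2: Classifying positions and tokens.** Let $y_t(v)=\log(\max q_t/q_t(v))$. This variable vanishes with $q_t$-probability at least $1/V$. Hence $(\mathbb E_qy_t)^2\le V\sigma_t^2$ and $\mathbb E_qy_t^2\le(V+1)\sigma_t^2$.

Call a position *heavy* if $\sigma_t>\lambda$, and *light* otherwise. There are at most $\sqrt T$ heavy positions. At a light position, call the tokens in $C_t=\{v:y_t(v)\le1\}$ *common* and the others *rare*. Then:

- Each common token has $q_t(v)\ge1/(eV)$. Consequently $y_t(v)=O(\sigma_t)$ and $p_t(v)\ge1/(3V)$.
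- The rare tokens have total probability $O(\sigma_t^2)$ under $q_t$, and $O(\sigma_t^2+h^2)=o(1)$ under $p_t$.

Cauchy–Schwarz and the second-moment bound give
$$\sum_{\text{heavy}}\mathbb E_qy_t+\sum_{\text{light}}\mathbb E_q[y_t;\text{rare}]=O(T^{1/4}\sigma+\sigma^2)=O(\lambda\sqrt T).\tag{10}$$

For common tokens, define
$$b_t(v)=\log\big(|C_t|\,q_t(v\mid C_t)\big),\qquad b_t'(v)=\log\big(|C_t|\,p_t(v\mid C_t)\big).$$
Set both functions to zero on rare tokens and at heavy positions. Let $a_t=\max|b_t|$ and $a_t'=\max|b_t'|$. Then $a_t=O(\sigma_t)$ and $a_t'\le a_t+O(h)$, so both are $O(\lambda)$. Put
$$s=\lambda+\Big(\sum_ta_t^2\Big)^{1/2}=O(\sigma),\qquad s'=\Big(\sum_ta_t'^2\Big)^{1/2}.$$

**Step 3: Rare tokens gain little probability.** Let $J(x)=\sum_tj_t(x_t)$ with $j_t\ge0$, and let $z\le0$. Assumption 2 gives
$$0\le1-f'(z-J/T)/f'(z)\le\min\{1,kJ/T\}.$$
We have $P\le2R+2(\sqrt P-\sqrt R)^2$ pointwise, and $\mathbb E_RJ=\mathbb E_qJ$. Therefore
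$$\mathbb E_P\Big[1-\frac{f'(z-J/T)}{f'(z)}\Big]\le\frac{2k}T\,\mathbb E_qJ+2h^2.\tag{11}$$

Take $J=\sum_ty_t$ and $z=\frac1T\log\max q$, so that $Z=z-J/T$. Since $y_t\le2a_t$ on common tokens, (10) gives $\mathbb E_qJ=O(s\sqrt T)$. Thus $\mathbb E_Pf'(Z)\ge(1-\eta)f'(z)$ with $\eta\lesssim s/\sqrt T$. In particular $\eta=o(1)$. As $f'(Z)\le f'(z)$, it follows that $(1-\eta)R\le P$, and hence $(1-\eta)q_t\le p_t$. Consequently,
$$q_t\le2p_t,\qquad\sum_{\text{rare }(t,v)}(q_t(v)-p_t(v))_+=O(\eta\sigma^2)\lesssim\lambda s.\tag{12}$$

**Step 4: Common tokens cannot become much flatter.** Put
$$G=\sum_tb_t(X_t),\quad G'=\sum_tb_t'(X_t),\quad\gamma=\mathbb E_RG,\quad\gamma'=\mathbb E_PG'.$$
Here $\gamma=\sum_tq_t(C_t)\,\mathrm{KL}(q_t(\cdot\mid C_t)\,\|\,\text{uniform})$, and $\gamma'$ has the same form with $p_t$. Hence $0\le\gamma=O(s^2)$ and $\gamma'=\Theta(s'^2)$.

Both $\bar q=qe^{-G}$ and $q'=qe^{G'-G}$ are product distributions with the same support as $q$. The first makes the common tokens equally likely. The second gives them the proportions of $p_t$. Let
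$$\bar Z=\tfrac1T(\log\bar q(X)+\gamma),\qquad Z'=\tfrac1T\log q'(X).$$
Since $\gamma\le\sum_t\max b_t$, we have $\max\bar Z\le\max Z\le0$.

Take expectations under $P$ restricted to $\{q(X)>0\}$. Then
$$\mathbb Ef(\bar Z)\ge\mathbb Ef(Z)\ge\mathbb Ef(Z')\ge\mathbb Ef(\bar Z)+\tfrac1T\mathbb E[f'(\bar Z)(G'-\gamma)].$$
The first inequality uses the tangent at $Z$ and $\mathbb E_R(G-\gamma)=0$. The second uses the optimality of $q$. The third uses the tangent at $\bar Z$.

With $\omega=f'(\bar Z)/f'(\max\bar Z)$, we obtain $\mathbb E_P[\omega(G'-\gamma)]\le0$. Apply (11) with $z=\max\bar Z$ and $j_t=\log(\max\bar q_t/\bar q_t)$. This function vanishes on common tokens and is at most $y_t$ elsewhere. By (10), $\mathbb E_P[1-\omega]\lesssim\lambda/\sqrt T$. Since $G'-\gamma\le\sqrt T\,s'$,
$$\gamma'-\gamma\le\mathbb E_P[(1-\omega)(G'-\gamma)]\lesssim\lambda s'.$$
Thus $s'^2\lesssim s^2+\lambda s'$, which gives $s'\lesssim s$. The chain rule for entropy, together with $|p_t(C_t)-q_t(C_t)|\le h$ and $hs\lesssim\lambda$, now yields
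$$H(q')-H(q)=\gamma-\gamma'+O(hs'^2)\ge-\tilde O(\lambda s).\tag{13}$$

**Step 5: An intermediate product distribution.** For $0\le u\le1$, define $r^u$ as follows. At heavy positions, set $r_t^u=q_t$. At light positions, give each rare token probability
$$p_t(v)-u\,(p_t(v)-q_t(v))_+,$$
and divide the remaining probability among the common tokens in the proportions of $p_t$.

Squared Hellinger distance is subadditive over products. So the total variation distance between $p$ and $r^0$ is at most $T^{1/4}h\lesssim T^{-1/4}$. Increasing $u$ moves probability from smaller entries to larger ones within each factor. Majorization is preserved under products, so $r^u$ majorizes $r^0$. Therefore
$$F_p\le F_{r^u}+\tilde O(T^{-1/4}).\tag{14}$$

Let $\chi_t^2=\sum_v(q_t(v)-p_t(v))^2/p_t(v)$. By (12), $\chi_t=O(h)$. Also,
$$H(p_t)-H(q_t)=\sum_v(p_t(v)-q_t(v))\big(-\log p_t(v)-H(p_t)\big)+\mathrm{KL}(q_t\|p_t)\le\chi_t\sigma(p_t)+\chi_t^2.$$
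By Lemmas 1 and 2(b), the sum of these bounds over heavy positions is
$$\lesssim hT^{1/4}\sigma+T^{-1/2}\lesssim\lambda\sqrt\Delta+\lambda^2.$$
Completing the square gives, for some $0\le A_0\lesssim1$,
$$H(r^0)-H(q)\ge\Delta-\tilde O(\lambda\sqrt\Delta+\lambda^2)\ge-A_0\lambda^2.$$
At the other endpoint, (12) gives $\sum_t\|r_t^1-q_t'\|_1\lesssim\lambda s$. By (9) and (13), $H(r^1)-H(q)\ge-\tilde O(\lambda s)$.

Choose the largest $u\in[0,1]$ with $H(r^u)-H(q)\ge-A_0\lambda^2$, and put $r=r^u$. Let $M=\sum_{\text{rare}}(p_t(v)-q_t(v))_+$. Along the path, every common token is at least $e$ times as likely as every rare token, so the entropy decreases at rate at least $M$. If $u<1$, then $H(r^u)\le H(q)$, and hence
$$(1-u)M\le H(r^u)-H(r^1)\lesssim\lambda s.$$
This bound is trivial if $u=1$. Combining it with (12), we have
$$H(r)-H(q)\ge-A_0\lambda^2,\qquad\sum_{\text{rare }(t,v)}|r_t(v)-q_t(v)|\lesssim\lambda s.\tag{15}$$

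**Step 6: Characteristic functions.** Write $\varphi_r(\xi)=\mathbb Ee^{i\xi Y_r}$. We claim that, for a small constant $c_0>0$, some $A\lesssim1$, and all $|\xi|\le c_0/\lambda$,
$$\varphi_r(\xi)=\varphi_q(\xi)\exp\big\{(i\xi+\xi^2)(H(r)-H(q))+\mathcal E(\xi)\big\},\qquad|\mathcal E(\xi)|\le A\lambda s\,\xi^2.\tag{16}$$

The heavy factors agree, so fix a light position. Put
$$\delta=r_t-q_t,\qquad\mu=q_t+\theta\delta\quad(0<\theta<1),\qquad\hat a_t=a_t+a_t',\qquad\pi_t=\sigma_t^2+1/T.$$
Omit tokens with $\mu(v)=0$. Fix a common token $v_0$, and set
$$y(v)=\log\frac{\mu(v_0)}{\mu(v)},\qquad\phi=\sum_v\mu(v)e^{i\xi y(v)}.$$
For common tokens, $|y|\le2\hat a_t$ and $|\delta|=O(h)$. For rare tokens, $0\le y\le\log(1/\mu)$ and $\sum_{\text{rare}}\mu(1+y)\lesssim\pi_t$. If $c_0$ is small, it follows that
$$|\phi-1|\le\tfrac12,\qquad(1+|\xi|)\,|\phi-1|\lesssim|\xi|(\hat a_t/\lambda+\pi_t)\lesssim|\xi|.$$

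Using the principal logarithm, define
$$K_t(\theta)=\log\phi-i\xi\log\mu(v_0)-(i\xi+\xi^2)H(\mu).$$
Its first two terms form a logarithm of $\sum_v\mu(v)^{1-i\xi}$. Hence the identity in (16) holds with $\mathcal E=\sum_t(K_t(1)-K_t(0))$. Since $\sum_v\delta(v)=0$,
$$K_t'(\theta)=(1-i\xi)\sum_v\delta(v)\Big[\frac{e^{i\xi y(v)}-1}{\phi}-i\xi y(v)\Big].$$

The bracket has modulus at most $\min\{\xi^2y^2,2|\xi y|\}+2|\xi y|\,|\phi-1|$. After multiplication by $1+|\xi|$, this is $\lesssim\xi^2(\hat a_t^2/\lambda+\lambda\pi_t)$ for common tokens and $\lesssim\xi^2(1+y)^2$ for rare tokens. Integrate over $\theta$ and sum over $t$. Using $s'\lesssim s$, (9) and (15), we get
$$|\mathcal E(\xi)|\lesssim\xi^2\big(hs^2/\lambda+h\lambda\sigma^2+\lambda s+1/T\big).$$
Finally, $hs/\lambda\lesssim T^{-1/4}\le\lambda$ and $h\sigma^2\lesssim\lambda^2\le s$. This proves (16).

We also need decay estimates for $\varphi_q$. Let $Y_t,Y_t'$ be independent copies of $Y_{q_t}$, and put
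$$\Gamma(\xi)^2=\sum_t(1-|\varphi_{q_t}(\xi)|^2)=\tfrac12\sum_t\mathbb E\big|1-e^{i\xi(Y_t-Y_t')}\big|^2.$$
Then $|\varphi_q|\le e^{-\Gamma^2/2}$, and $\Gamma$ is even and subadditive.

At a light position, the most and least likely common tokens have probabilities at least $1/(eV)$ and a log-ratio in $[a_t,2a_t]$. Decreasing $c_0$ if necessary, we obtain a constant $c_1>0$ with
$$\Gamma(\xi)^2\ge c_1(s-\lambda)^2\xi^2\qquad(|\xi|\le c_0/\lambda).\tag{17}$$

Moreover, every closed interval $I$ of length $1/L$ satisfies
$$\int_Ie^{-\Gamma(\xi)^2/4}\,d\xi=O(1/\sigma).\tag{18}$$
This is trivial if $\sigma=1$. Otherwise, restrict the expectation defining $\Gamma$ to $Y_t,Y_t'\le L$. For $|\xi|\le1/L$, the tail bound in Lemma 2 gives
$$\Gamma(\xi)^2\ge\tfrac13\xi^2(2\sigma^2-o(1))\ge\tfrac14\sigma^2\xi^2.$$
If $\xi_0$ minimizes $\Gamma$ on $I$, subadditivity gives $2\Gamma(\xi)\ge\Gamma(\xi-\xi_0)\ge\sigma|\xi-\xi_0|/2$ on $I$. Integration proves (18).

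**Step 7: Smoothing and inversion.** Let $\rho=A_1\lambda$, where $A_1$ is a sufficiently large constant multiple of $A+A_0+\log T$. By (15),
$$\rho'^2:=\rho^2+2(H(r)-H(q))\ge\rho^2/2.$$
Take independent variables $W\sim\mathcal N(-\rho^2/2,\rho^2)$ and $W'\sim\mathcal N(-\rho'^2/2,\rho'^2)$. Since $\mathbb Ee^{W'}=1$, Jensen's inequality gives
$$F_r(y)\le\Pr(Y_r+W'+U\le y).\tag{19}$$

By Lemma 2(a), $Y_q$ falls in any unit interval with probability $\lesssim1/\sigma$. The density $\mathbb E[e^{Y_q-y};Y_q\le y]$ of $Y_q+U$ is therefore $\lesssim1/\sigma$. Since $\mathbb E|W|\lesssim\lambda$,
$$\Pr(Y_q+W+U\le y)\le F_q(y)+\tilde O(\lambda/\sigma).\tag{20}$$

Let $\varphi_1$ and $\varphi_2$ be the characteristic functions of $Y_r+W'$ and $Y_q+W$. By Fourier inversion, the probabilities in (19) and (20) differ by at most
$$\frac1{2\pi}\int_{\mathbb R}\frac{|\varphi_1(\xi)-\varphi_2(\xi)|}{|\xi|\sqrt{1+\xi^2}}\,d\xi.\tag{21}$$
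For $|\xi|>c_0/\lambda$, both characteristic functions have modulus at most $e^{-\rho^2\xi^2/4}\le1/T$. This range contributes $O(1/T)$.

For $|\xi|\le c_0/\lambda$, the choice of $\rho'$ and (16) give $\varphi_1=\varphi_2e^{\mathcal E}$. Hence, for a constant $c_2>0$,
$$|\varphi_1-\varphi_2|\le A\lambda s\,\xi^2\,e^{-\Gamma^2/2-\rho^2\xi^2/2+A\lambda s\xi^2}\le A\lambda s\,\xi^2\,e^{-\Gamma^2/4-c_2s^2\xi^2}.$$
The last step uses (17) and the choice of $A_1$.

Partition the line into intervals of length $1/L$ and apply (18). This gives
$$\int_{\mathbb R}\min\{1,|\xi|\}\,e^{-c_2s^2\xi^2}e^{-\Gamma^2/4}\,d\xi\lesssim\frac1{s\sigma}.$$
Indeed, for $s\le1$, the suprema of $e^{-c_2s^2\xi^2}$ over these intervals sum to $O(L/s)$. For $s>1$, use $|\xi|e^{-c_2s^2\xi^2}=O(s^{-1})e^{-c_2\xi^2/2}$.

Thus (21) is $\lesssim\lambda/\sigma=T^{-1/4}$. Together with (14), (19) and (20), this proves (8). ∎

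### A.4 Proof of Theorem 4

Fix a small $\varepsilon\in(0,1/3)$, and put $d=\lfloor\varepsilon\sqrt T\rfloor<n/3$. Let
$$q=\mathrm{Bernoulli}(2/3)^{\otimes n}\otimes\mathrm{Bernoulli}(1/2)^{\otimes(T-n)}.$$
Define a distribution $R$ by first drawing a uniform sign $S$. The first $n$ tokens form a uniformly random string with exactly $2n/3-Sd$ ones. The remaining tokens all equal 1 if $S=1$, and all equal 0 otherwise. The marginals of $R$ are the $q_t$. Let $P\propto R\,q^{-1/T}$.

**The optimum.** For every product $r$, the inequality of arithmetic and geometric means gives
$$\mathbb E_P[r(X)^{1/T}]\ \propto\ \mathbb E_R\prod_t\Big(\frac{r_t(X_t)}{q_t(X_t)}\Big)^{1/T}\le\frac1T\sum_t\mathbb E_R\frac{r_t(X_t)}{q_t(X_t)}=1.$$
Equality holds at $r=q$. In general, it requires all $T$ ratios to agree $R$-almost surely. Given $S$, the token $X_T$ is fixed while $X_1$ takes both values. Hence $r_1/q_1$ is constant, so it equals 1, and then all the ratios equal 1. Thus $q$ is the unique optimum.

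**The MLE solution.** We have $P(S=\pm1)\propto2^{\pm d/T}$, so $\mu:=\mathbb E_PS=\tanh(d\log2/T)$. Therefore
$$p_t(1)=\tfrac23-\mu d/n\quad(t\le n),\qquad p_t(1)=\tfrac12(1+\mu)\quad(t>n).$$
In particular, $\sigma(p)^2=\Theta(n)$. Let $\tilde p$ agree with $q$ on the first block and with $p$ on the second. Since $\mu d\le\varepsilon^2$, subadditivity of squared Hellinger distance bounds the total variation distance between $p$ and $\tilde p$ by $O(\varepsilon^2/\sqrt n)$.

**The comparison.** Let $A$ contain every string with more than $2n/3$ ones in the first block. Add the strings that have exactly $2n/3$ ones there and a strict majority of ones in the second block. The probability $q(x)$ is an increasing function of the first count alone, so $q(A)=\sum_{i\le|A|}q_i^\downarrow$.

Under both $q$ and $\tilde p$, the first count equals $2n/3$ with probability $\Theta(n^{-1/2})$. For large $T$, we have $\mu\sqrt{T-n}\ge\varepsilon/3$. By the central limit theorem, the probability of a strict majority in the second block is larger under $\tilde p$ than under $q$ by $\Omega(\varepsilon)$. Hence, for absolute constants $c',C'>0$,
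$$\sum_{i\le|A|}(p_i^\downarrow-q_i^\downarrow)\ge p(A)-q(A)\ge\frac{c'\varepsilon-C'\varepsilon^2}{\sqrt n}.$$
Choosing $\varepsilon$ small enough completes the proof. ∎
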